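\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pimin}{\pi_\star}
\newcommand{\gps}{\gamma_{\mathsf{ps}}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\Mh}{\widehat{M}}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\newcommand{\TV}[1]{|\!|\!| #1|\!|\!|}
\newcommand{\kl}[2]{D(#1\,\Vert\,#2)}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{An Elementary Proof of the Minimax Rate\\ for Estimating a Markov Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wolfer and Kontorovich determined, up to logarithmic factors, how long a trajectory must be in order to estimate an ergodic Markov kernel in the operator infinity norm. We give a short proof of their theorem from textbook inequalities. The upper bound follows from two supermartingales, and both lower bounds come from one family of chains whose pseudo-spectral gap can be read off the definition. The argument also removes the logarithmic gap and the dependence on the initial distribution. A direct proof of their result for countable state spaces is included.
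\end{abstract}

\section{Introduction}

Learning a distribution on $d$ points to accuracy $\eps$ in total variation takes on the order of $d/\eps^2$ independent samples. Learning a Markov kernel from one trajectory amounts to $d$ such problems, one per row, in which the chain decides how many samples each row receives. \citet{WK21} showed that the cost is governed by the minimum stationary probability $\pimin$ and the pseudo-spectral gap $\gps$.

Their upper bound rests on the Bernstein inequality of \citet{Paulin} for non-reversible chains, whose proof uses spectral perturbation theory. Their lower bound uses two unrelated constructions. One is analyzed by a packing argument. The other requires the full spectrum of a block matrix, a comparison of Dirichlet forms and a cover time estimate.

\paragraph{Our contributions.}
We prove both bounds without these tools, for the same estimator and over a larger range of parameters. The resulting bounds match up to a universal constant: at confidence $1-\delta$, the minimax trajectory length is of order
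\begin{equation}\label{eq:rate}
\frac{1}{\pimin}\max\left\{\frac{d+\ln(1/\delta)}{\eps^2},\ \frac{\ln(d/\delta)}{\gps}\right\}.
\end{equation}
No concentration inequality for Markov chains is quoted. The standard facts we use are listed at the end of Section~\ref{sec:def}.

\section{Definitions and notation}\label{sec:def}

We observe $X_1,\dots,X_m$, a Markov chain on a countable set $\Omega$ with kernel $M$ and initial distribution $\mu$. The number of transitions is $n=m-1$. The kernel is ergodic (irreducible, aperiodic and positive recurrent), with stationary distribution $\pi$. We put $Q(i,j)=\pi_iM(i,j)$ and
\[
\tmix=\inf\Big\{t\ge1:\ \sup_\nu\tfrac12\nrm{\nu M^t-\pi}_1<\tfrac14\Big\}.
\]
Errors are measured by $\nrm{A}_\infty=\sup_i\sum_j|A(i,j)|$ or by $\TV{A}=\sum_{i,j}|A(i,j)|$. The counts and the estimators are
\[
N_{ij}=\sum_{t=1}^n\one\{X_t=i,X_{t+1}=j\},\quad N_i=\sum_jN_{ij},\quad
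\Mh(i,j)=\frac{N_{ij}}{N_i},\quad \widehat Q(i,j)=\frac{N_{ij}}{n},
\]
where row $i$ of $\Mh$ is taken uniform if $N_i=0$.

When $\Omega=[d]=\{1,\dots,d\}$ with $d\ge2$, let $\pimin=\min_i\pi_i$. For functions on $[d]$, write $\nrm{g}_\pi^2=\sum_i\pi_ig(i)^2$, and let $\one_i$ be the indicator of state $i$. The operator $M$ does not increase $\nrm{\cdot}_\pi$ and preserves the space $L_0$ of functions with $\pi$-mean zero. Let $\nrm{\cdot}_0$ be the operator norm on $L_0$. If $M^\dagger$ is the adjoint of $M$, then $(M^\dagger)^kM^k$ has spectral gap $1-\nrm{M^k}_0^2$. The \emph{pseudo-spectral gap} of \citet{Paulin} is therefore
\begin{equation}\label{eq:gps}
\gps=\max_{k\ge1}\frac{1-\nrm{M^k}_0^2}{k}\in(0,1].
\end{equation}

Besides the Markov and Cauchy--Schwarz inequalities and the maximal coupling of two distributions, we use the following facts \citep[see][]{BLM,CT}.
\begin{itemize}
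\item \emph{Hoeffding's lemma.} A centered variable $Z$ confined to an interval of length $b$ satisfies $\E e^{\theta Z}\le e^{\theta^2b^2/8}$. Consequently, a sum of $k$ martingale differences, each conditionally confined to such an interval, is at least $u>0$ with probability at most $e^{-2u^2/(kb^2)}$ (Azuma--Hoeffding).
\item \emph{Relative entropy.} The divergence $\kl{P}{P'}$ is jointly convex and is at most $\sum_x(P(x)-P'(x))^2/P'(x)$. By data processing, every event $A$ satisfies
\begin{equation}\label{eq:dp}
\kl{P}{P'}\ge P(A)\ln\frac1{P'(A)}-\ln2.
\end{equation}
\end{itemize}

\section{Main results}

\subsection{Finite state spaces and the norm $\nrm{\cdot}_\infty$}

\begin{theorem}[Upper bound]\label{thm:ub}
Let $\eps\in(0,2)$ and $\delta\in(0,1)$, let $M$ be ergodic on $[d]$, and let $\mu$ be arbitrary. If
\[
n\ge\frac{12}{\pimin}\max\left\{\frac{2d+\ln(1/\delta)}{\eps^2},\ \frac{\ln(6d/\delta)}{\gps}\right\},
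\]
then $\nrm{\Mh-M}_\infty<\eps$ with probability at least $1-\delta$.
\end{theorem}

\begin{remark}
Theorem~3.1 of \citet{WK21} reaches this conclusion when
\[
m\ge\frac{c}{\pimin}\max\left\{\frac{d}{\eps^2},\ \frac1{\eps^2}\ln\frac1{\eps\delta},\ \frac1{\gps}\ln\frac{d\nrm{\mu/\pi}_\pi}{\delta}\right\}.
\]
It follows from Theorem~\ref{thm:ub} with $c=96$, because $n\ge m/2$, $\ln\frac1\delta\le d+\ln\frac1{\eps\delta}$, $6d\le d^4$ and $\nrm{\mu/\pi}_\pi\ge1$.
\end{remark}

\begin{theorem}[Lower bound]\label{thm:lb}
Let $d\ge5$, $\eps\in(0,\frac1{16}]$, $\delta\in(0,\frac1{10}]$, $\gamma\in(0,\frac34]$ and $p\in(0,\frac1d]$. Suppose that an estimator $\widetilde M=\widetilde M(X_1,\dots,X_m)$ achieves $\nrm{\widetilde M-M}_\infty<\eps$ with probability at least $1-\delta$ for every stationary, reversible, ergodic chain on $[d]$ with $\gps=\gamma$ and $\pimin=p$. Then
\[
n\ge\max\left\{\frac{d+\ln(1/\delta)}{8192\,\eps^2p},\ \frac{\ln(d/\delta)}{12\,\gamma p}\right\}.
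\]
\end{theorem}

\begin{remark}
Taking $\delta=1/10$ and using $1/p\ge d$ gives $m\ge c\max\{d/(\eps^2\pimin),\,d\ln d/\gps\}$. This is Theorem~3.2 of \citet{WK21}, which is stated for $\eps<1/32$, $\gps<1/8$ and $d=6k\ge12$. Together, Theorems~\ref{thm:ub} and~\ref{thm:lb} establish \eqref{eq:rate} throughout the range of Theorem~\ref{thm:lb}.
\end{remark}

\subsection{Countable state spaces and the norm $\TV{\cdot}$}

\begin{theorem}\label{thm:count}
Let $\eps\in(0,2)$ and $\delta\in(0,1)$, let $M$ be ergodic, and let $\mu$ be arbitrary. Put $\TV{Q}_{1/2}=\big(\sum_{i,j}\sqrt{Q(i,j)}\big)^2$. If
\[
n\ge\frac{144\,\tmix}{\eps^2}\max\left\{\TV{Q}_{1/2},\ \ln\frac1\delta\right\},
\]
then $\TV{\widehat Q-Q}<\eps$ with probability at least $1-\delta$.
\end{theorem}

\begin{remark}
This implies Theorem~3.3 of \citet{WK21}, in which $\ln(1/\delta)$ is replaced by the larger, possibly infinite, quantity $\ln(\nrm{\mu/\pi}_\pi/\delta)$.
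\end{remark}

\section{Overview of techniques}

\subsection{The norm $\nrm{\cdot}_\infty$}

The upper bound does not need $N_i$ to concentrate around its mean. It only needs $N_i$ to exceed a constant fraction of $n\pimin$. For this we find a positive potential that drops by $1$ in expectation at each step and gains $1/\pi_i$ at each visit to $i$. The definition of $\gps$ keeps the potential within a constant factor of $1/(\gps\pimin)$ on all of $[d]$, so a trajectory that seldom visits $i$ is exponentially unlikely, wherever it starts. A second supermartingale, with $N_i$ in its exponent, bounds the error in row $i$ without conditioning on $N_i$.

For the lower bound, we consider chains that follow a kernel $K$ with probability $\lambda$ and otherwise restart from $\pi$. If $K$ preserves $\pi$ and has an absorbing state, the pseudo-spectral gap is exactly $1-\lambda^2$, whatever $K$ does on the other states. We can therefore hide information in $K$ without tracking its effect on the spectrum or on $\pi$. A star with perturbed weights gives the precision term, and a product of disjoint transpositions gives the mixing term.

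\subsection{The norm $\TV{\cdot}$}

Here we keep the plan of \citet{WK21}: bound the mean loss through the variances of the $N_{ij}$, then bound its fluctuations. One standard coupling handles both steps and the initial distribution.

\section{Related work}

The closest work is \citet{WK21}. Three ideas in the finite case are theirs: to separate the visit counts from the row errors, to perturb a rarely visited row by signs, and to hide bits at states that the trajectory may miss. Their conference paper \citep{WK19} already treats the row errors by a martingale method, at the cost of a factor $\ln d$. Slowed-down walks on the complete graph appear in the lower bounds of \citet{Hsu}.

\citet{CDL} reduce learning to the $k$-cover time, the expected time needed to visit every state $k$ times. Their estimates of that time are in terms of the ordinary cover time, and are tight for reversible chains and tight up to logarithms in general. \citet{HL} give an elementary Bernstein-type inequality for non-reversible chains. Applied to $N_i$, its exponent scales as $\pi_i^{3/2}$, whereas Theorem~\ref{thm:ub} needs $\pi_i$. The recent study of private estimation by \citet{GGU} uses Paulin's inequality and the original rare-row construction, and \citet{BKW} consider a different loss, for which mixing plays no role. We are not aware of an earlier proof of \eqref{eq:rate} with matching dependence on all five parameters.

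The individual devices below are known, and our contribution is to combine them so that the heavier tools become unnecessary. Poisson's equation and hitting times were used to prove Hoeffding inequalities by \citet{GO} and \citet{Moulos}, respectively. Building a supermartingale from the ratio $MV/V$ goes back to \citet{DV}. The telescoping step in \eqref{eq:tele} appears in \citet{Chatterjee}, and the union bound over subsets is as in \citet{Weissman}. Lemma~\ref{lem:gap} is a version of the observation of \citet{HK} on the second eigenvalue of the PageRank matrix. Counting points in a Hamming ball in place of a packing follows \citet{DW}, and the use of a reference hypothesis to capture $\delta$ is in the spirit of \citet{Birge}. The coupling and blocking in Section~\ref{sec:count} specialize Marton's method as presented by \citet{Paulin}.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:ub}}

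Fix a state $i$ and a set $B\subseteq[d]$, and let
\[
S=\sum_{t=1}^n\one\{X_t=i\}\big(\one\{X_{t+1}\in B\}-M(i,B)\big)=N_i\big(\Mh(i,B)-M(i,B)\big).
\]
Given $X_1,\dots,X_t$, the $t$th summand is centered and lies in an interval of length $\one\{X_t=i\}$. Applying Hoeffding's lemma with $\theta=2\eps$ at each step gives $\E\exp(2\eps S-\eps^2N_i/2)\le1$. By Markov's inequality,
\[
\P\big(S\ge\eps N_i/2\ \text{ and }\ N_i>n\pimin/6\big)\le e^{-n\pimin\eps^2/12}.
\]
If row $i$ of $\Mh$ has $\ell_1$ error at least $\eps$, then $S\ge\eps N_i/2$ for some $B$. A union bound over $i$ and $B$, together with Lemma~\ref{lem:visits} below, yields
\[
\P\big(\nrm{\Mh-M}_\infty\ge\eps\big)\le d\,2^de^{-n\pimin\eps^2/12}+3d\,e^{-n\pimin\gps/12}.
\]
Since $2d\,2^d\le e^{2d}$, each term is at most $\delta/2$. \qed

\begin{lemma}[Visits]\label{lem:visits}
For every initial distribution and every state $i$,
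\[
\P(N_i\le n\pimin/6)\le3e^{-n\pimin\gps/12}.
\]
\end{lemma}

\begin{proof}
Write $\gamma=\gps$ and let $k$ attain the maximum in \eqref{eq:gps}, so that $\nrm{M^k}_0=\sqrt{1-k\gamma}\le1-k\gamma/2$. For $g\in L_0$,
\begin{equation}\label{eq:tele}
\frac{k\gamma}2\nrm{g}_\pi\le\nrm{g-M^kg}_\pi\le\sum_{j=0}^{k-1}\nrm{M^j(g-Mg)}_\pi\le k\nrm{g-Mg}_\pi.
\end{equation}
Thus $M-I$ is invertible on the finite-dimensional space $L_0$, and its inverse has norm at most $2/\gamma$. The function $f=\one_i/\pi_i-1$ lies in $L_0$ and has $\nrm{f}_\pi^2\le1/\pimin$. Hence $Mg-g=f$ has a solution with
\[
\max_j|g(j)|\le\frac{\nrm{g}_\pi}{\sqrt{\pimin}}\le\frac{2}{\gamma\pimin}=:H.
\]
The potential $V=2H+g$ takes values in $[H,3H]$, and pointwise
\[
\frac{MV}{V}=1+\frac{\one_i/\pi_i-1}{V}\le1+\frac{\one_i}{\pimin H}-\frac1{3H}\le\exp\Big(\frac\gamma2\one_i-\frac{\gamma\pimin}6\Big).
\]
This says that $V(X_t)\exp\sum_{s<t}\big(\gamma\pimin/6-\gamma\one_i(X_s)/2\big)$ is a supermartingale. Comparing its expectations at $t=m$ and $t=1$ gives
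\[
\E\exp\big(n\gamma\pimin/6-\gamma N_i/2\big)\le3,
\]
and Markov's inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:count}}\label{sec:count}

Write $t=\tmix$ and $Y_s=(X_s,X_{s+1})$. Any two rows of $M^t$ are within $1/2$ in total variation. Two copies of the chain can therefore be run in rounds of $t$ steps so that each round ends in agreement with conditional probability at least $1/2$, after which they move together. The expected number of indices $s$ at which their transitions $Y_s$ differ is at most $2t$. This proves the following.
\begin{itemize}
\item[$(*)$] If $f:(\Omega^2)^\ell\to\mathbb R$ changes by at most $L$ when one argument is changed, then the values of $\E f(Y_1,\dots,Y_\ell)$ under any two initial distributions differ by at most $2tL$.
\end{itemize}
The scaled loss $F=n\TV{\widehat Q-Q}=\sum_{i,j}|N_{ij}-nQ(i,j)|$ is such a function, with $L=2$.

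\paragraph{The mean.}
First let $\mu=\pi$, so that $\E N_{ij}=nQ(i,j)$. By $(*)$, conditioning on $Y_s=(i,j)$ changes the expected number of later transitions from $i$ to $j$ by at most $2t$. The covariance of that number with $\one\{Y_s=(i,j)\}$ is thus at most $2tQ(i,j)$. Summing over $s$ gives $\operatorname{Var}N_{ij}\le(1+4t)nQ(i,j)\le5tnQ(i,j)$. We apply Cauchy--Schwarz to each term of $F$, and then use $(*)$ to pass to an arbitrary $\mu$:
\[
\E F\le\sqrt{5tn\TV{Q}_{1/2}}+4t\le\Big(\frac{\sqrt5\,\eps}{12}+\frac{\eps^2}{36}\Big)n\le\frac{\eps n}2.
\]
Here we used $\TV{Q}_{1/2}\ge1$ and $\eps<2$, which also give $n\ge t$.

\paragraph{The fluctuations.}
Reveal the trajectory in $\lceil m/t\rceil\le2n/t$ consecutive blocks of at most $t$ states. Given the earlier blocks, the current one determines at most $t$ transitions, as well as the state from which the remaining transitions start. By $(*)$, its effect on the conditional expectation of $F$ is confined to an interval of length $2t+4t=6t$. The Azuma--Hoeffding inequality gives
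\[
\P(F\ge\eps n)\le\P(F-\E F\ge\eps n/2)\le e^{-\eps^2n/(144t)}\le\delta,
\]
as required. \qed

\subsection{Proof of Theorem~\ref{thm:lb} (part 1): the precision term}

Both parts use the following chains. Let
\[
\pi=\big(p,\dots,p,\,1-(d-1)p\big),\qquad\lambda=\sqrt{1-\gamma}\in[\tfrac12,1).
\]
Call a $d\times d$ matrix $K$ \emph{admissible} if it is symmetric and stochastic with $K(d,d)=1$, and set
\begin{equation}\label{eq:family}
M_K(i,j)=\lambda K(i,j)+(1-\lambda)\pi_j.
\end{equation}
By Lemma~\ref{lem:gap} below, the hypothesis of the theorem applies to every such chain started from $\pi$. For an indexed family $K_\sigma$, we write $M_\sigma$ for the kernel \eqref{eq:family}, $\P_\sigma$ for the law of its stationary trajectory, and $A_\sigma=\{\nrm{\widetilde M-M_\sigma}_\infty<\eps\}$. Thus $\P_\sigma(A_\sigma)\ge1-\delta$. (Randomized estimators are covered by appending their independent seed to the trajectory.)

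Put $r=d-2$ and $a=16\eps\le1$, and consider the star with center $1$ and leaves $2,\dots,d-1$. For $\sigma\in\{-1,1\}^r$ indexed by the leaves, and also for $\sigma=0$, let
\[
K_\sigma(1,j)=K_\sigma(j,1)=\frac{1+a\sigma_j}{2r}\qquad(2\le j\le d-1),
\]
and place the remaining mass of every row on the diagonal. These matrices are admissible.

\paragraph{The trajectory laws are close.}
By stationarity, convexity and the quadratic bound on relative entropy,
\[
\kl{\P_\sigma}{\P_0}=n\sum_i\pi_i\kl{M_\sigma(i,\cdot)}{M_0(i,\cdot)}
\le np\sum_{K_0(i,j)>0}\frac{(K_\sigma(i,j)-K_0(i,j))^2}{K_0(i,j)},
\]
since row $d$ does not depend on $\sigma$. The $2r$ off-diagonal terms add up to $a^2$. The diagonal entries of $K_0$ are at least $1/2$, so the diagonal terms add up to at most $2\big((a/2)^2+r(a/(2r))^2\big)\le a^2$. Hence
\begin{equation}\label{eq:klub}
\kl{\P_\sigma}{\P_0}\le512\,np\,\eps^2.
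\end{equation}

\paragraph{The estimator tells them apart.}
Let $\sigma\in\{-1,1\}^r$. For each leaf $j$, the difference $M_\sigma(1,j)-M_0(1,j)$ has sign $\sigma_j$ and magnitude $\lambda a/(2r)\ge4\eps/r$. It follows that $A_\sigma$ is disjoint from $A_0$. It also follows that, on $A_\sigma$, the sign of $\widetilde M(1,j)-M_0(1,j)$ (with zero counted as positive) differs from $\sigma_j$ for fewer than $r/4$ leaves. By Azuma--Hoeffding, at most a fraction $e^{-r/8}$ of all sign vectors are this close to a given one. So, pointwise,
\[
2^{-r}\sum_{\sigma\in\{-1,1\}^r}\one_{A_\sigma}\le e^{-r/8}\,\one_{A_0^c}.
\]
Taking expectations under $\P_0$, we find a $\sigma$ with $\P_0(A_\sigma)\le\delta e^{-r/8}$. Since $\P_\sigma(A_\sigma)\ge9/10$, inequality \eqref{eq:dp} gives
\[
\kl{\P_\sigma}{\P_0}\ge\frac9{10}\Big(\frac r8+\ln\frac1\delta\Big)-\ln2\ge\frac{d+\ln(1/\delta)}{16},
\]
where we used $r\ge3d/5$ and $\ln2\le\frac13\ln\frac1\delta$. Comparison with \eqref{eq:klub} proves the first bound. \qed

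\begin{lemma}[Exact gap]\label{lem:gap}
For admissible $K$, the kernel $M_K$ is ergodic and reversible with stationary distribution $\pi$, and it has $\pimin=p$ and $\gps=\gamma$.
\end{lemma}

\begin{proof}
The matrix $K$ is symmetric and only connects states of equal $\pi$-mass. So $K$, and with it $M_K$, is reversible with respect to $\pi$. All entries of $M_K$ are positive, and $\pi_d\ge p$. On $L_0$ we have $M_K=\lambda K$. The operator $K$ does not increase norms and fixes the nonzero function $\one_d-\pi_d\in L_0$, so $\nrm{M_K^k}_0=\lambda^k$. Therefore $\gps=\max_{k\ge1}\big(1-(1-\gamma)^k\big)/k=\gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb} (part 2): the mixing term}

Choose $\ell=\lfloor(d-1)/2\rfloor\ge d/3$ disjoint pairs of states in $[d-1]$. For $\tau\in\{0,1\}^\ell$, let $K_\tau$ be the permutation matrix that swaps the $j$th pair whenever $\tau_j=1$ and fixes all other states. It is admissible. Let $U$ be the number of pairs that the trajectory never visits.

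\paragraph{Some pair may be missed.}
Write $\eta=1-\lambda\le\gamma$. From any state outside a given pair, the chain enters that pair with probability $2\eta p$. Under every $\P_\tau$, the pair is therefore missed with probability
\[
u=(1-2p)(1-2\eta p)^n\ge\tfrac35\,e^{-4\gamma pn},
\]
since $1-x\ge e^{-2x}$ on $[0,\frac12]$. Likewise, two given pairs are both missed with probability $(1-4p)(1-4\eta p)^n\le u^2$. With $s=\ell u=\E U$ we obtain $\E U^2\le s+s^2$, and Cauchy--Schwarz gives $\P_\tau(U>0)\ge s/(1+s)$.

\paragraph{A missed pair forces a guess.}
Fix a trajectory $x$ that misses some pair $j$. Flipping $\tau_j$ changes only the rows of that pair, so it leaves $\P_\tau(x)$ unchanged. It also moves $M_\tau$ by $2\lambda\ge2\eps$ in $\nrm{\cdot}_\infty$, so $x$ belongs to at most one of the two corresponding events $A_\tau$. Hence $\sum_\tau\P_\tau(x)\one\{x\notin A_\tau\}\ge\frac12\sum_\tau\P_\tau(x)$. Summing over all such $x$,
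\[
\delta\ge2^{-\ell}\sum_\tau\P_\tau(A_\tau^c)\ge\frac12\cdot\frac{s}{1+s}.
\]
As $\delta\le1/10$, this forces $s\le5\delta/2$. On the other hand, $s\ge\frac d5e^{-4\gamma pn}$. Therefore
\[
e^{4\gamma pn}\ge\frac{2}{25}\cdot\frac d\delta\ge\Big(\frac d\delta\Big)^{1/3},
\]
where the last step uses $d/\delta\ge50$. Taking logarithms proves the second bound. \qed

\end{document}
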